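\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\wt}{\mathrm{wt}}

\title{\textbf{Minimax Estimation of Change\\ in a Population of Arbitrary Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
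Each of $N$ individuals has two unknown distributions on $[0,1]$, one before an event and one after it, and we see only $t$ draws from each. If these distributions are coins, the distribution of change over the population can be learned with error $1/\sqrt{tL}$, where $L=\min\{t,\log N\}$. For a large population this is $1/t$, the square of the error attainable for one individual. We show that this gain needs no parametric model. For \emph{arbitrary} distributions and \emph{every} Wasserstein-Lipschitz measure of change, the distribution of change can be learned with error $O(\log L/\sqrt{tL})$ whenever $t\le N^{1-\gamma}$. Over this class the rate is minimax optimal, including the logarithm. We also find the minimax rates for the magnitude of change and for the full joint distribution. A consequence is a sharp quantitative form of uniqueness in de Finetti's theorem: the law of the first $t$ terms of an exchangeable sequence in $[0,1]^d$ determines its mixing measure to within $\Theta((\log t)/t)$ if $d=1$, and $\Theta(t^{-1/d})$ if $d\ge2$. For $k$ categories, or $k$ topics, the answer is $\Theta(\min\{1,k/t\})$. The upper bounds come from one dimension-free construction, which adapts quantum mean estimation to classical data by means of signed weights.
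\end{abstract}

\section{Introduction}
Studies in medicine, economics and education often record a few measurements on each of many individuals, before and after an intervention. Consider a large trial with a handful of glucose readings per patient in each period. A treatment may lower a patient's average, make the readings steadier, or remove occasional spikes. The object that changes is the patient's whole \emph{distribution} of readings, and the investigator wants to know how that change varies over the population.

The obvious method computes each patient's change from the empirical distributions. With $t$ readings per period its worst-case error is of order $1/\sqrt t$, however many patients there are. For binary readings one can do much better. Building on \cite{LRSS,TKV,VKVK}, Vinayak, Kong and Kakade \cite{VKK} showed that a large population brings the error down to $1/t$. Their proof approximates Lipschitz functions of two parameters by polynomials. Such approximations deteriorate as the number of parameters grows, and an arbitrary distribution has infinitely many.

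\paragraph{Our Contributions:} We answer the following question: \emph{how much can a large population compensate for few observations per individual when there is no parametric model?}
\begin{itemize}[leftmargin=*]
\item For bounded real observations, we construct estimators of the distribution of any Lipschitz measure of change. They lose only a factor $\log\min\{t,\log N\}$ against the optimal rate for coins.
\item We prove \emph{information theoretic lower bounds} showing that this factor is exactly the price of dropping the model.
\item We locate the limits of the phenomenon. The exponent of $t$ doubles for real observations and does not improve for observations in dimension two or more. With $k$ categories, the population starts to help once both $t$ and $\log N$ exceed $k$.
\end{itemize}

\subsection{Problem Setup and Summary of Results}
Let $\cP$ be the set of probability distributions on $[0,1]$. A \emph{population} is a probability distribution $R$ on $\cP\times\cP$. The pairs $(P_i,Q_i)$, $i\le N$, are drawn independently from $R$. For each $i$ we observe $t$ draws from $P_i$ and $t$ draws from $Q_i$, all independent given the pair. Nothing is assumed about $R$. The model of \cite{VKK} is the case where every $P_i$ and $Q_i$ is supported on $\{0,1\}$.

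Throughout, $t\ge2$, $N\ge8$ and
\[
L:=\min\{t,\log N\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows otherwise.

\begin{theorem}(Informal)
Fix $\gamma\in(0,1)$ and let $t\le N^{1-\gamma}$. The minimax errors are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Magnitude of change: $\Theta_\gamma\big(1/\sqrt{tL}\big)$.
\item Distribution of change, for the hardest Lipschitz measure of change: $\Theta_\gamma\big(\log L/\sqrt{tL}\big)$.
\item Joint distribution $R$: $\Theta\big(\log L/\sqrt{tL}+1/\log N\big)$.
\end{itemize}
\end{theorem}
In particular, when $t\le\log N$, the entire law of a pair of random distributions can be learned with error $O((\log t)/t)$.

\subsection{Related Works}
\paragraph{Populations of coins:} The rate $1/t$ for a population of coins appears in \cite{LRSS,TKV}, and \cite{TKV} also treats any fixed number of coins per individual. The rate $1/\sqrt{tL}$ was proved for the maximum likelihood estimator (MLE) in \cite{VKVK}, over a wider range of $t$ in \cite{MMRS}, and for pairs of coins in \cite{VKK}. Smooth mixing densities and unequal numbers of trials are studied in \cite{LK}. In all these results an individual has a fixed finite number of parameters.

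\paragraph{Populations of distributions:} Li, Rabani, Schulman and Swamy \cite{LRSS} learn any population of discrete distributions that spans $k$ dimensions to accuracy $\epsilon$, with $t$ polynomial in $k/\epsilon$. Theorem~\ref{thm:cat} shows that the information theoretic threshold is $t\asymp k/\epsilon$. For the full simplex and an infinite population, the upper bound can also be deduced from the spherical Jackson theorem of \cite{NS}. Identifiability of finitely supported populations is settled in \cite{VS}. The Wasserstein distance between populations is used in \cite{Ng,CL}, and \cite{CL} shows that the empirical population can converge more slowly than any power of $N$. Barycenters of a population are estimated in \cite{BGKL,PSWG}. The latter paper thresholds the observations to obtain coins, a device we use for the magnitude of change. To our knowledge, no rate faster than $1/\sqrt t$ was known for general Lipschitz properties of arbitrary distributions.

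\paragraph{Quantum mean estimation:} The output probabilities of a quantum query algorithm are polynomials \cite{BBCMW}, and Drucker and de Wolf \cite{DW} used this to reprove Jackson's theorem. Our polynomials are modelled on Jordan's gradient algorithm \cite{Jo}, as applied to multivariate means by Cornelissen, Hamoudi and Jerbi \cite{CHJ}. Splitting a variable into dyadic layers goes back to Heinrich \cite{He}, and majority voting in a normed space to \cite{NY}. What we add is a version with no logarithmic loss, together with a dimension-free bound on the variance of reproducing it from classical samples. No quantum result is used in the proofs. Scaling the $k$-th feature by $k^{-1/2}$ is borrowed from private data release \cite{MMRS}.

\section{Main Results}
The Wasserstein-1 distance between two distributions on a metric space is the largest difference between their expectations of a 1-Lipschitz function. On $\cP$ it equals $W_1(P,P')=\int_0^1|F_P-F_{P'}|$, where $F_P$ is the distribution function of $P$. We give $\cP\times\cP$ the metric $W_1(P,P')+W_1(Q,Q')$, and write $\WW$ for the resulting Wasserstein-1 distance between populations.

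\begin{definition}(\textbf{Distribution of Change})
A \emph{contrast} is a 1-Lipschitz function $f:\cP\times\cP\to\R$. Its distribution of change $\Delta_f$ is the law of $f(P,Q)$ when $(P,Q)\sim R$.
\end{definition}
Up to scaling, examples include the change in the mean, in a trimmed mean, in an upper tail mean or in Gini's mean difference. Further examples are the violation of stochastic dominance $\int(F_Q-F_P)_+$ and the distance $W_1(P,Q)$.

\begin{definition}(\textbf{Magnitude of Change})
The magnitude of change is $\E_R\,W_1(P,Q)$. For coins with biases $p,q$ this is the $\ell_1$-magnitude $\E|q-p|$ of \cite{VKK}.
\end{definition}

\paragraph{Goal:} Estimate $\Delta_f$ in $W_1$, the magnitude in absolute error, and $R$ in $\WW$.

\subsection{Information Theoretic Lower Bounds}
\begin{theorem}\label{thm:lower}
The following hold for all $N$ and $t$, with infima over all estimators.
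\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item There is a contrast $f$, depending on $N$ and $t$, such that
\[
\inf_{\widehat\Delta}\sup_R\E\,W_1(\widehat\Delta,\Delta_f)\ \ge\ \inf_{\widehat\zeta}\sup_R\E\big|\widehat\zeta-\E_Rf\big|\ \ge\ c\,\frac{\log L}{\sqrt{tL}}.
\]
\item For the joint distribution,
$\displaystyle\ \inf_{\widehat R}\sup_R\E\,\WW(\widehat R,R)\ge c\Big(\frac{\log L}{\sqrt{tL}}+\frac1{\log N}\Big)$.
\end{enumerate}
\end{theorem}
For the magnitude we use \cite[Theorem 2.1]{VKK}. It states that, already for coins and for every $t\le N^{2(e^4-1)}/36$, the minimax absolute error is at least $c\max\{1/t,1/\sqrt{t\log N}\}=c/\sqrt{tL}$.

\subsection{Estimators for the Distribution and the Magnitude of Change}
No estimator can locate one individual more accurately than $1/\sqrt t$ in the worst case. We therefore let each individual report a \emph{signed} distribution over possible locations. Its expectation will be a true probability distribution, concentrated far closer to the individual than $1/\sqrt t$. Averaging over the population then removes the noise. The next theorem supplies the signed weights. Its constant does not depend on the sample space or on the number of features.

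\begin{theorem}(Signed Weights)\label{thm:weights}
Let $\cX$ be a measurable space and let $v:\cX\to\R^K$ be measurable with $\|v(z)\|_2\le1$ for all $z$. Let $w_1,\dots,w_K>0$, and put $W=\sum_aw_a$ and $\|y\|_w^2=\sum_aw_ay_a^2$. For every integer $n\ge1$ and every $0<\ell\le n$, there are a finite set $\cY\subset[-1,1]^K$ and bounded statistics $U_y:\cX^n\to\R$, $y\in\cY$, with the following property. For $n$ independent draws from any distribution $\mu$ on $\cX$, the numbers $q_y(\mu):=\E_\mu U_y$ form a probability vector, and
\[
\sum_{y}q_y(\mu)\,\big\|y-\E_\mu v\big\|_w\le C\sqrt{\frac{W}{n\ell}},
\qquad
\E_\mu\Big(\sum_y|U_y|\Big)^2\le2e^{\ell}.
\]
\end{theorem}

\paragraph{The estimators.} From half of the draws from $P_i$, compute signed weights for the first $\lceil L\rceil$ cosine moments of $P_i$. From the other half, estimate the remaining cosine moments empirically. Do the same for $Q_i$. This gives a signed measure $M_i$ on $\cP\times\cP$. The estimators $\widehat\Delta_f$ and $\widehat R$ are obtained by projecting $\frac1N\sum_iM_i$, or its image under $f$, onto the probability distributions. For the magnitude, we apply the signed weights to $F_{P_i}-F_{Q_i}$ at a random threshold. Appendix~\ref{app:apply} gives the exact definitions.

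\begin{theorem}\label{thm:upper}
Fix $\gamma\in(0,1)$. There are estimators such that, for every population $R$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If $t\le N^{1-\gamma}$, then $\E\,W_1(\widehat\Delta_f,\Delta_f)\le C_\gamma\log L/\sqrt{tL}$ for every contrast $f$.
\item If $t\le N^{1-\gamma}$, the magnitude is estimated with expected absolute error at most $C_\gamma/\sqrt{tL}$.
\item For all $t$, $\ \E\,\WW(\widehat R,R)\le C\big(\log L/\sqrt{tL}+1/\log N\big)$.
\end{enumerate}
\end{theorem}

In the sparsest regime, the two step procedure of \cite{VKK} also attains these rates for $R$ and $\Delta_f$.

\begin{proposition}(MLE for the Joint Distribution)\label{prop:mle}
Round every observation to the nearest multiple of $1/t$. Let $\widehat R_{\rm mle}$ maximize the likelihood of the rounded data over all populations of pairs of distributions on this grid. If $t\le\frac1{12}\log N$, then $\E\,\WW(\widehat R_{\rm mle},R)\le C(\log t)/t$.
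\end{proposition}

\begin{remark}
The error $1/\log N$ for $R$ cannot be avoided even if every $(P_i,Q_i)$ is revealed. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it is attainable exactly when $t\gtrsim\log N\,(\log\log N)^2$. The empirical plug-in estimator needs $t\gtrsim\log^2N$.
\end{remark}

\begin{remark}
The results are information theoretic, and we make no claim about running time. The factor $\log L$ is necessary for the hardest contrast, but not for every contrast. For the law of $W_1(P,Q)$ itself, our bounds leave a gap between $1/\sqrt{tL}$ and $\log L/\sqrt{tL}$.
\end{remark}

\subsection{Vector and Categorical Observations}
For brevity, individuals in this subsection have a single distribution $P\sim R$. Write $R^{(t)}=\int P^{\otimes t}\,dR(P)$ for the law of $t$ draws from a random individual. The laws $R^{(1)},R^{(2)},\dots$ determine $R$; this is the uniqueness part of de Finetti's theorem. The next result says how well one of them does so.

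\begin{theorem}\label{thm:definetti}
Let $\omega_d(t)$ be the supremum of $\WW(R_0,R_1)$ over all populations of distributions on $[0,1]^d$ with $R_0^{(t)}=R_1^{(t)}$. Then
\[
\omega_1(t)=\Theta\Big(\frac{\log t}{t}\Big),\qquad \omega_d(t)=\Theta_d\big(t^{-1/d}\big)\quad\text{for }d\ge2.
\]
\end{theorem}
For $d\ge2$ the empirical distribution of one individual already has error $t^{-1/d}$, up to a logarithmic factor when $d=2$. So the population improves the exponent only when $d=1$.

\begin{theorem}\label{thm:cat}
Let $V$ be a known $k$-dimensional space of real functions on a finite alphabet of any size, with $k\ge2$. Suppose every individual's probability vector lies in $V$, and use the $\ell_1$ metric. If $t\le N^{1-\gamma}$, then for every 1-Lipschitz $f$ the law of $f(P)$ can be estimated with expected $W_1$ error at most
\[
C_\gamma\min\Big\{1,\ \frac{k}{\sqrt{t\max\{k,L\}}}\Big\}.
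\]
For $V=\R^k$ and some $f$, no estimator improves on this order.

Moreover, if the support of $R_0$ spans at most $k$ dimensions and $R_1^{(t)}=R_0^{(t)}$, then $\WW(R_0,R_1)\le C\min\{1,k/t\}$. This order is attained.
\end{theorem}
Thus, in a model with $k$ topics and an arbitrary law of topic proportions, documents of length $\Theta(k/\epsilon)$ are necessary and sufficient to determine the population to accuracy $\epsilon$.

\section{Proof Sketches for Main Results}
\paragraph{Proof sketch for the lower bounds:} Let an individual be uniform on $T\asymp t$ random points, at least half of which are never observed. These hidden points make any rapidly oscillating function of $P$ nearly independent of the data. We hide one bit in the wavelet coefficients of $P$, reduced modulo a small period, at $J\asymp\log L$ scales. The bit is encoded with an error correcting code. Reading it requires a constant fraction of the scales at once, which lets us enlarge the period from $1/\sqrt{tL}$ to $\sqrt{J/(tL)}$. Flipping it also requires changes at a constant fraction of the scales, and these add in quadrature in $W_1$. The two factors of $\sqrt J$ give the separation $J/\sqrt{tL}$.

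\paragraph{Proof sketch for the upper bounds:} Let $u=\E_\mu v$ and let $\phi$ be a window of width $\sigma$ in each coordinate. The squared Fourier transform of $\phi(\xi)e^{i\langle\xi,u\rangle}$ is a probability density within about $1/\sigma$ of $u$ in each coordinate. For a typical $\xi$, the variable $\langle\xi,v\rangle$ has size $\sigma$ whatever the dimension. We can therefore replace the phase by a bounded polynomial in $\mu$ of degree $O(\sigma)$, and Plancherel's theorem limits the damage from atypical $\xi$. The resulting density is a polynomial in $\mu$. It has an unbiased estimator with second moment $e^{O(\sigma^2/t)}$, so we can afford $\sigma\asymp\sqrt{tL}$. For distributions on $[0,1]$, the logarithm enters as the harmonic sum $\sum_{k\le L}1/k$.

\appendix
\section{Proofs of Minimax Lower Bounds}
We fix $Q=\delta_0$, so that populations are distributions on $\cP$. For a signed measure $\nu$ we write $\|\nu\|$ for its total variation norm.

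\subsection{Standard tools}
We use Le Cam's method in the following form. If $\|R_1^{(t)}-R_0^{(t)}\|\le1/N$, then every estimator of $\E_Rf$ has expected error at least $\frac14|\E_{R_1}f-\E_{R_0}f|$ under $R_0$ or under $R_1$.

We also use two inequalities of Burkholder \cite{Bu}. If $G=\sum_jG_j$ is a finite sum of martingale differences and $\Sigma=(\sum_jG_j^2)^{1/2}$, then
\begin{equation}\label{eq:burk}
\|G\|_4\le C\|\Sigma\|_4,\qquad \lambda\Pr(\Sigma\ge\lambda)\le C\|G\|_1\quad\text{for all }\lambda>0.
\end{equation}

\begin{lemma}\label{lem:code}
For every $n\ge1$ there are a linear code $\cC_n\subset\mathbb F_2^n$ and a word $z_n$ such that every nonzero word of $\cC_n^\perp$, and every word of $z_n+\cC_n$, has at least $n/10$ ones.
\end{lemma}
\begin{proof}
Let $B$ be the set of words with fewer than $n/10$ ones. The entropy bound gives $|B|<2^{n/2}$. Let $\cC_n^\perp$ be a maximal subspace that meets $B$ only in $0$. By maximality $\cC_n^\perp+B=\mathbb F_2^n$, so $|\cC_n|\le|B|$. Hence $|\cC_n+B|<2^n$, and we choose $z_n\notin\cC_n+B$.
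\end{proof}
In particular, if a word is uniform on a coset of $\cC_n$, then any set of fewer than $n/10$ of its coordinates is uniformly distributed.

\begin{lemma}\label{lem:polar}
For each permutation invariant signed measure $\nu$ on $[0,1]^t$ there is a signed measure $\rho$ on $\cP$ with $\rho^{(t)}=\nu$ and $\|\rho\|\le(2e)^t\|\nu\|$.
\end{lemma}
\begin{proof}
For $x\in[0,1]^t$ and $\emptyset\ne S\subset\{1,\dots,t\}$ let $P_S=|S|^{-1}\sum_{i\in S}\delta_{x_i}$. By inclusion and exclusion, the symmetrization of $\delta_x$ equals $\frac1{t!}\sum_S(-1)^{t-|S|}|S|^tP_S^{\otimes t}$. The coefficients have absolute sum at most $2^tt^t/t!\le(2e)^t$. Integrate this identity against $\nu$.
\end{proof}

\subsection{Hiding one bit at many scales}
\begin{proposition}\label{prop:hide}
There are constants $A,c>0$ with the following property. Let $\Lambda\ge A$ and let $T\ge\max\{2t,A\Lambda\}$ be an integer. Then there are populations $R_0,R_1$, a number $r\ge c\log\Lambda/\sqrt{T\Lambda}$ and a 1-Lipschitz $f:\cP\to[0,r]$ such that
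\[
\E_{R_1}f-\E_{R_0}f\ge0.8\,r,\qquad \|R_1^{(t)}-R_0^{(t)}\|\le e^{-c\Lambda}.
\]
\end{proposition}
\begin{proof}
Put $m=24000$. The constant $A$ will be large in terms of $m$. Let $J=\lfloor\frac14\log_4\Lambda\rfloor$ and $\omega=\sqrt{T\Lambda/J}$. Let $\cI$ be the set of $4$-adic subintervals of $[0,1]$ of levels $0,\dots,J-1$, where level $j$ has length $4^{-j}$. Then $J\le|\cI|\le4^J\le\Lambda^{1/4}$. The \emph{weight} of a subset of $\cI$ is the sum of the lengths of its members. For a vector $n$ indexed by $\cI$, $\wt(n)$ is the weight of its support. We write $\E_j$ for averaging over the intervals of level $j$.

\emph{Step 1: a prior with hidden phases.} Let $\psi$ interpolate linearly the values $0,1,-2,1,0$ at the points $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions, $\int\psi^2=\frac23$, and $|\psi'|\le12$. Let $\psi_I$ be $\psi$ with its argument rescaled to $I$, and zero outside $I$. If $I\subsetneq I'$ then $\psi_{I'}$ is affine on $I$. So the $\psi_I$ are orthogonal and have mean zero.

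Let $\Pi$ be the law of $P=\frac1T\sum_{a\le T}\delta_{V_a}$, with $V_a$ independent and uniform on $[0,1]$. Generate the data as $X_i=V_{a_i}$, $i\le t$, with independent uniform indices $a_i$. Define $\theta_I(P)=\omega\int\psi_I\,dP$. We claim that for $n\in\Z^{\cI}$ with $\|n\|_\infty\le m$,
\begin{equation}\label{eq:char}
\Big|\E_\Pi\big[e^{i\langle n,\theta(P)\rangle}\,\big|\,X_1,\dots,X_t\big]\Big|\le\exp\Big(-\frac{\Lambda\,\wt(n)}{12J}\Big).
\end{equation}

Let $\xi=\sum_In_I\psi_I$, let $\xi_j$ be its part at level $j$, and let $H=(\sum_In_I^2\mathbf 1_I)^{1/2}\le m\sqrt J$. Then $\|\xi\|_2^2=\frac23\|H\|_2^2\ge\frac23\wt(n)$. Since $\E_j\xi_j=0$,
\[
\xi=\sum_{p\ge0}\ \sum_{j<J}(\E_{j+p+1}-\E_{j+p})\xi_j .
\]
For fixed $p$ the inner terms are martingale differences. The $j$-th is at most $12\cdot4^{-p}|n_I|$ in absolute value on each $I$ of level $j$. So \eqref{eq:burk} gives $\|\xi\|_4\le C\|H\|_4$. Hence $\|\xi\|_4^4\le Cm^2J\|\xi\|_2^2$, and by Cauchy--Schwarz $\|\xi\|_3^3\le Cm\sqrt J\,\|\xi\|_2^2$.

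Put $\eta=\omega/T$, so that $\eta^2J=\Lambda/T\le1/A$. For large $A$, Taylor's theorem gives
\[
\Big|\int_0^1e^{i\eta\xi}\Big|\le1-\frac{\eta^2}2\|\xi\|_2^2+\frac{\eta^3}6\|\xi\|_3^3\le1-\frac{\eta^2}4\|\xi\|_2^2\le\exp\Big(-\frac{\Lambda\,\wt(n)}{6TJ}\Big).
\]
Now $\langle n,\theta(P)\rangle=\eta\sum_a\xi(V_a)$. Given the data and the indices $a_i$, at least $T-t\ge T/2$ of the $V_a$ are still independent and uniform. This proves \eqref{eq:char}.

\emph{Step 2: the code.} For $s\in\{0,1\}$ define a law $\beta_s$ on $\{0,1\}^{\cI}$ as follows. Draw $(o_j)_{j<J}$ uniformly from $sz_J+\cC_J$. Then, independently for each $j$, draw the $4^j$ bits of level $j$ uniformly from $o_jz_{4^j}+\cC_{4^j}$. These laws have two properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Words in the supports of $\beta_0$ and $\beta_1$ differ on a set of weight at least $J/100$.
\item If $\E_{b\sim\beta_s}(-1)^{\langle n,b\rangle}$ depends on $s$, then $\wt(n)\ge J/100$.
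\end{enumerate}
For (a), the outer words differ at $J/10$ levels or more, and at each such level at least a tenth of the bits differ. For (b), let $n^j$ be level $j$ of $n$ modulo $2$, and let $\tau_j=\langle n^j,z_{4^j}\rangle$. The expectation vanishes unless every $n^j$ lies in $\cC_{4^j}^\perp$ and $\tau\in\cC_J^\perp$, in which case it equals $(-1)^{s\langle\tau,z_J\rangle}$. Dependence on $s$ forces $\tau\ne0$. Then at least $J/10$ of the $n^j$ are nonzero, and each of these has weight at least $1/10$.

\emph{Step 3: the two populations.} Let $\kappa(\alpha)=\sum_{|k|<m}(1-|k|/m)e^{ik\alpha}\ge0$ be the Fej\'er kernel. Over a period, $\kappa$ has mean $1$ and $(1-\cos\alpha)\kappa(\alpha)$ has mean $1/m$. Define
\[
g_s(\theta)=\E_{b\sim\beta_s}\prod_{I\in\cI}\kappa(\theta_I-\pi b_I),\qquad
Z_s=\E_\Pi\,g_s(\theta(P)),\qquad dR_s=\frac{g_s(\theta(P))}{Z_s}\,d\Pi .
\]
Consider any nonnegative trigonometric polynomial in $\theta$, of degree at most $m$ in each variable and with constant term at most $1$. Its coefficients are at most $1$ in modulus. Every $n\ne0$ has $\wt(n)\ge\Lambda^{-1/4}$. So by \eqref{eq:char}, its $\Pi$-expectation differs from its constant term by at most
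\begin{equation}\label{eq:equi}
(2m+1)^{\Lambda^{1/4}}e^{-\sqrt\Lambda/12}\le\frac1{2m}
\end{equation}
when $A$ is large. In particular $Z_s\ge1/2$.

By (b), the polynomial $g_1-g_0$ contains only frequencies of weight at least $J/100$. So for every function $h$ of the data with $|h|\le1$, \eqref{eq:char} gives
\[
|\E_\Pi[(g_1-g_0)h]|\le\delta:=2(2m+1)^{\Lambda^{1/4}}e^{-\Lambda/1200}.
\]
Taking $h=1$ gives $|Z_1-Z_0|\le\delta$. Therefore $\|R_1^{(t)}-R_0^{(t)}\|\le4\delta\le e^{-\Lambda/2400}$ for large $A$.

\emph{Step 4: separation.} Let $\Gamma(P,b)=\sum_I|I|\,\big(1-\cos(\theta_I(P)-\pi b_I)\big)$, and let $\Gamma_s(P)$ be its minimum over $b$ in the support of $\beta_s$. Apply \eqref{eq:equi} to $(1-\cos(\theta_I-\pi b_I))\prod_{I'}\kappa(\theta_{I'}-\pi b_{I'})$ for each $I$ and $b$. This gives $\E_{R_s}\Gamma_s\le3J/m$. By Markov's inequality, the set $\mathcal E_s=\{\Gamma_s\le J/800\}$ has $R_s(\mathcal E_s)\ge0.9$.

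Take $P\in\mathcal E_0$ and $P'\in\mathcal E_1$, with minimizing words $b$ and $b'$. The intervals where $\theta_I(P)$ is more than $\pi/3$ from $\pi b_I$ modulo $2\pi$ have weight at most $J/400$. The same holds for $P'$ and $b'$. By (a), there is a set of intervals of weight at least $J/200$ on which $|\int\psi_I\,d(P-P')|\ge1/\omega$.

Let $F=F_P-F_{P'}$ and $G_j=(\E_{j+1}-\E_j)F$. For $I$ of level $j$, the derivative $\psi_I'$ has mean zero and is constant on each quarter of $I$. Hence
\[
\int\psi_I\,d(P-P')=-\int_I\psi_I'F=-\int_I\psi_I'G_j .
\]
As $|\psi_I'|\le12/|I|$, each interval of our set has a quarter on which $|G_j|\ge1/(12\omega)$. So the number of $j<J$ with $|G_j(x)|\ge1/(12\omega)$ has integral at least $J/800$. This number never exceeds $J$, so it is at least $J/1600$ on a set of measure at least $1/1600$. On that set $(\sum_jG_j^2)^{1/2}\ge c\sqrt J/\omega$. Since $\|\sum_jG_j\|_1\le2\|F\|_1$, the second inequality in \eqref{eq:burk} gives
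\[
W_1(P,P')=\|F\|_1\ge r:=c\sqrt J/\omega=cJ/\sqrt{T\Lambda}.
\]
The function $f(P)=\min\{r,\operatorname{dist}(P,\mathcal E_0)\}$ has $\E_{R_0}f\le0.1r$ and $\E_{R_1}f\ge0.9r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Apply Proposition~\ref{prop:hide} with $\Lambda=A'L$ and $T=\lceil AA't\rceil$, where the constant $A'$ is so large that the hypotheses hold and $e^{-c\Lambda}\le e^{-5L}$. Then $r\ge c\log L/\sqrt{tL}$. If $L=\log N$, Le Cam's method applies directly.

If $L=t$, we make the two laws equal. Lemma~\ref{lem:polar} gives $\rho$ with $\rho^{(t)}=R_1^{(t)}-R_0^{(t)}$ and $\|\rho\|\le(2e)^te^{-5t}\le0.01$. Its positive and negative parts $\rho_\pm$ have a common mass $a$. The populations
\begin{equation}\label{eq:exact}
(R_0+\rho_+)/(1+a)\qquad\text{and}\qquad(R_1+\rho_-)/(1+a)
\end{equation}
generate the same data law, and their means of $f$ differ by at least $r/2$. Le Cam's method applies again. An estimator of $\Delta_f$ or of $R$ yields an estimator of $\E_Rf$ with no larger error. This proves part~1 and the first term of part~2.

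For the term $1/\log N$, put $P_b=\frac1n\sum_{a\le n}\delta_{(2a-b_a)/(2n)}$ for $b\in\{0,1\}^n$. Then $W_1(P_b,P_{b'})$ is the Hamming distance divided by $2n^2$. With $n=\lceil C\log N\rceil$, the Gilbert--Varshamov bound gives $4N$ such distributions at mutual distance at least $1/(8n)$. Group them in $2N$ pairs, choose one member of each pair at random, and let $R$ be uniform on the chosen ones. Even if $P_1,\dots,P_N$ are revealed, at least $N$ pairs are unseen. Two independent posterior draws of $R$ therefore differ in at least $N/2$ pairs on average, and have expected distance at least $1/(32n)$. By the triangle inequality, the Bayes risk is at least $1/(64n)$. \qed

\subsection{Lower bounds in Theorems~\ref{thm:definetti} and~\ref{thm:cat}}
\paragraph{Vector observations.} For $d=1$ use \eqref{eq:exact}. For $d\ge2$ let $n=10(t+1)$, and take points $x_{a,0},x_{a,1}$, $a\le n$, at mutual distance at least $c_dt^{-1/d}$. Let $R_s$ be the law of $\frac1n\sum_a\delta_{x_{a,b_a}}$, with $b$ uniform on $sz_n+\cC_n$. The data involve at most $t$ coordinates of $b$, so $R_0^{(t)}=R_1^{(t)}$. Any transport between members of the two supports moves at least a tenth of the mass. Hence $\WW(R_0,R_1)\ge c_dt^{-1/d}/10$.

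\paragraph{Categorical observations.} Let $K=\lfloor k/2\rfloor$, $m=\lceil20L/K\rceil$ and $r_0=Km/10$. Then $r_0\ge2L$ and $r_0\asymp\max\{k,L\}$. For $x\in[-1,1]^K$ let $P_x$ give mass $(1\pm x_a)/(2K)$ to the letter $(a,\pm)$.

For $0<\alpha\le1$ let $\nu_s$ be the law of $\alpha\cos(\pi(2j+s)/m)$, with $j$ uniform on $\{0,\dots,m-1\}$. The moments of $\nu_0$ and $\nu_1$ of order below $m$ agree. A support point $\alpha\cos\vartheta$ of either law is at distance at least $c\alpha(|\sin\vartheta|+1/m)/m$ from the support of the other. So with probability at least $19/20$ that distance is at least $c\alpha/m$.

Let $R_s$ be the law of $P_x$ when $b$ is uniform on $sz_K+\cC_K$ and, given $b$, the $x_a\sim\nu_{b_a}$ are independent. Let $f$ be the $\ell_1$ distance to the support of $R_0$. The two cosets are $K/10$ apart, and on average at most $K/20$ coordinates fail the separation above. Since $\|P_x-P_{x'}\|_1=\|x-x'\|_1/K$, we get $\E_{R_1}f\ge c\alpha/m$, while $\E_{R_0}f=0$.

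The conditional mean of a monomial in $x$ of degree below $r_0$ depends on fewer than $K/10$ bits of $b$. Such monomials therefore have the same mean under $R_0$ and $R_1$. Put $\nu=R_1-R_0$. Cauchy--Schwarz with respect to the uniform law on the data gives
\[
\|\nu^{(t)}\|^2\le\iint\Big(1+\frac{\langle x,x'\rangle}K\Big)^td\nu(x)\,d\nu(x')\le4\sum_{r_0\le j\le t}\Big(\frac{et\alpha^2}j\Big)^j .
\]
If $r_0>t$, take $\alpha=1$. The data laws are then equal, and the gap is at least $c\min\{1,k/L\}$. This suffices since $L\le t$. Taking $L=t$ also shows that the order $\min\{1,k/t\}$ is attained. If $r_0\le t$, then $L=\log N$, and we take $\alpha^2=e^{-5}r_0/t$. The last display is at most $8N^{-8}$, and the gap is at least $ck/\sqrt{tr_0}$. Le Cam's method completes the proof. \qed

\section{Proofs of Upper Bounds}
\subsection{Polynomials in a distribution}
A \emph{polynomial of degree at most $p$} is a function $A(\mu)=\int a\,d\mu^{\otimes p}$ on the distributions on $\cX$, where the kernel $a$ is bounded, measurable, symmetric and complex valued. Its derivatives are
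\[
D^rA(\mu)(z_1,\dots,z_r)=\partial_{s_1}\cdots\partial_{s_r}A\Big(\mu+\sum_is_i(\delta_{z_i}-\mu)\Big)\Big|_{s=0}.
\]
We write $\|D^rA\|_\mu$ for the norm of this function in $L^2(\mu^{\otimes r})$, with $\|D^0A\|_\mu=|A(\mu)|$. In each term of the product rule the two factors depend on disjoint sets of variables, so
\begin{equation}\label{eq:leibniz}
\|D^r(AB)\|_\mu\le\sum_{j=0}^r\binom rj\|D^jA\|_\mu\|D^{r-j}B\|_\mu .
\end{equation}
Call $A$ \emph{$m$-tame} if it has degree at most $m$ and $\|D^rA\|_\mu\le(em)^r$ for all $r\ge0$ and all $\mu$. In particular $|A|\le1$. By \eqref{eq:leibniz}, the product of an $m$-tame and an $m'$-tame polynomial is $(m+m')$-tame.

\begin{lemma}\label{lem:tame}
Let $q$ be a complex polynomial in one variable, of degree at most $m$, with $|q|\le1$ on $[0,1]$. For every measurable $g:\cX\to[0,1]$, the polynomial $A(\mu)=q(\E_\mu g)$ is $m$-tame.
\end{lemma}
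\begin{proof}
Put $u=\E_\mu g$ and $\varphi=\sqrt{u(1-u)}$. Then $\|D^rA\|_\mu=|q^{(r)}(u)|\operatorname{Var}_\mu(g)^{r/2}\le\varphi^r|q^{(r)}(u)|$, so we may assume $0<u<1$ and $m,r\ge1$. For complex $\zeta$ write $x=u+\varphi\zeta=\sin^2\theta$ with $\theta$ complex. Then
\[
\cosh(2\operatorname{Im}\theta)=|x|+|1-x|\le\frac{|x|^2+u^2}{2u}+\frac{|1-x|^2+(1-u)^2}{2(1-u)}=1+\frac{|\zeta|^2}2 ,
\]
so $2|\operatorname{Im}\theta|\le|\zeta|$. The trigonometric polynomial $q(\sin^2\theta)$ has degree at most $2m$ and is bounded by $1$ on the real line. By the maximum principle, $|q(u+\varphi\zeta)|\le e^{2m|\operatorname{Im}\theta|}\le e^{m|\zeta|}$. Cauchy's estimate on the circle $|\zeta|=r/m$ gives $\varphi^r|q^{(r)}(u)|\le r!\,(em/r)^r\le(em)^r$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $b>0$, let $p\ge1$ be an integer and let $h:\cX\to\R$ be measurable. There is a $14p$-tame polynomial $A$ such that
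\[
|A(\mu)-e^{i\E_\mu h}|\le Cb/p\qquad\text{whenever }\E_\mu h^4\le b^4 .
\]
\end{lemma}
\begin{proof}
For each $n\ge1$, the Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $n$ that is a probability density on $[-\pi,\pi]$ with second moment at most $C/n^2$ \cite[Chapter 7]{DL}. Let $\vartheta$ have this density. For real $\lambda$, the function $\E\exp(i\lambda\sin^2(\theta+\vartheta/2))$ is a polynomial $q_{\lambda,n}$ of degree at most $n$ in $u=\sin^2\theta$. Since $|\sin^2(\theta+x)-\sin^2\theta|\le2|x\sin\theta|+x^2$, for $u\in[0,1]$ we have
\begin{equation}\label{eq:jackson}
|q_{\lambda,n}(u)|\le1,\qquad|q_{\lambda,n}(u)-e^{i\lambda u}|\le C|\lambda|\big(\sqrt u/n+1/n^2\big).
\end{equation}

Let $j_0$ be the largest integer with $4^{j_0}\le p$. Let $H_0=(0,b]$ and $H_j=(2^{j-1}b,2^jb]$ for $j\ge1$. Put $g_j^\pm=2^{-j}b^{-1}|h|\,\mathbf 1\{\pm h\in H_j\}$ and $n_j=\lceil2^{-j/2}p\rceil$, and define
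\[
A(\mu)=\prod_{j=0}^{j_0}\prod_{\pm}q_{\pm2^jb,\,n_j}(\E_\mu g_j^\pm).
\]
As $2\sum_jn_j\le14p$, Lemma~\ref{lem:tame} shows that $A$ is $14p$-tame.

Suppose $\E_\mu h^4\le b^4$. Then $\E_\mu g_j^\pm\le16^{1-j}$, and the omitted tail satisfies $\E_\mu|h|\mathbf 1\{|h|>2^{j_0}b\}\le8^{-j_0}b\le4b/p$. All factors have modulus at most $1$, so their errors add. By \eqref{eq:jackson} the total error is at most
\[
\frac{4b}p+\frac{Cb}p\sum_{j\le j_0}\Big(2^{-j/2}+\frac{4^j}p\Big)\le\frac{Cb}p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}
A \emph{channel of order $m$} is a finite family $(q_y)$ of nonnegative polynomials of degree at most $m$ that sum to $1$ and satisfy
\[
\sum_y\|D^rq_y\|_\mu\le(em)^r\qquad\text{for all }r\ge0\text{ and all }\mu.
\]
Its \emph{output} is a random $Y$ with $\Pr(Y=y)=q_y(\mu)$. Applying a function to the output does not increase the order. Running two channels independently adds their orders, by \eqref{eq:leibniz}. Write $u=\E_\mu v\in[-1,1]^K$.

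\paragraph{Step 1: constant success probability.} We show that for every integer $\sigma\ge1$ there is a channel of order $C\sigma$ with
\begin{equation}\label{eq:base}
\Pr\big(\|Y-u\|_w>65\sqrt W/\sigma\big)\le1/8\qquad\text{for all }\mu.
\end{equation}
Let $\phi(\xi)=\prod_{a\le K}\sigma^{-1/2}\cos(\pi\xi_a/(2\sigma))$ on $[-\sigma,\sigma]^K$, and zero elsewhere. Then $\phi^2$ is a probability density with independent symmetric coordinates bounded by $\sigma$. So $h_\xi=\langle\xi,v\rangle$ satisfies $\int\E_\mu h_\xi^4\,\phi(\xi)^2\,d\xi\le3\sigma^4$.

Let $B$ be a large integer constant. Let $A_\xi$ be the polynomial of Lemma~\ref{lem:phase} for $h_\xi$, with $b=B\sigma$ and $p=B^2\sigma$. By construction its kernel is jointly measurable and bounded uniformly in $\xi$. For each $\mu$, the set of $\xi$ with $\E_\mu h_\xi^4>b^4$ has $\phi^2$-measure at most $3/B^4$. On that set we still have $|A_\xi|\le1$. Thus
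\begin{equation}\label{eq:close}
\Big(\int\phi(\xi)^2\,\big|A_\xi(\mu)-e^{i\langle\xi,u\rangle}\big|^2d\xi\Big)^{1/2}\le\frac CB+\frac{2\sqrt3}{B^2}\le\frac1{40}.
\end{equation}

Define
\[
\Psi_y(\mu)=(2\pi)^{-K/2}\int\phi(\xi)A_\xi(\mu)e^{-i\langle\xi,y\rangle}\,d\xi,\qquad y\in\R^K.
\]
Put $m_1=14p$. Plancherel's theorem gives $\int\|D^r\Psi_y\|_\mu^2\,dy=\int\phi^2\|D^rA_\xi\|_\mu^2\,d\xi\le(em_1)^{2r}$. By \eqref{eq:leibniz} and Cauchy--Schwarz,
\[
\int\big\|D^r|\Psi_y|^2\big\|_\mu\,dy\le(2em_1)^r .
\]
The case $r=0$ shows that $y\mapsto|\Psi_y(\mu)|^2$ has total mass at most $1$.

The channel draws $y$ from this density and rounds each coordinate to the nearest point of $\sigma^{-1}\Z\cap[-1,1]$. With the remaining probability it outputs $0$. Its output probabilities are polynomials of degree at most $2m_1$, whose kernels are bounded by Plancherel's theorem. For $r\ge1$ the norms of their $r$-th derivatives sum to at most $2(2em_1)^r$. So the channel has order $4m_1\le C\sigma$.

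By \eqref{eq:close}, the function $y\mapsto\Psi_y(\mu)$ is within $1/40$ of $\widehat\phi(y-u)$ in $L^2$, where $\widehat\phi$ is the unitary Fourier transform of $\phi$. Also $\int y_a^2|\widehat\phi(y)|^2dy=\|\partial_a\phi\|_2^2=\pi^2/(4\sigma^2)$. By Chebyshev's inequality, the $L^2$ norm of $\widehat\phi$ outside $\{\|y\|_w\le64\sqrt W/\sigma\}$ is at most $\pi/128<1/40$. Hence $|\Psi_y|^2$ gives mass at least $(19/20)^2>7/8$ to $\{\|y-u\|_w\le64\sqrt W/\sigma\}$. Rounding adds at most $\sqrt W/\sigma$ to the distance from $u$. This proves \eqref{eq:base}.

\paragraph{Step 2: small expected error.} We show that for every $m>0$ there is a channel of order $m$ with outputs in $[-1,1]^K$ and
\begin{equation}\label{eq:mean}
\E\|Y-u\|_w\le C\sqrt W/m\qquad\text{for all }\mu.
\end{equation}
Fix an integer $S\ge0$. For $s=0,\dots,S$, run $4(s+1)$ independent copies of Step~1 with $\sigma=2^{S-s}$. The total order is at most $C_12^S$. Let $r_s=65\sqrt W\,2^{s-S}$. Call a point \emph{$s$-good} if more than half of the outputs of stage $s$ lie within $r_s$ of it. Its \emph{rank} is the least $s\in\{0,\dots,S+1\}$ such that it is $s'$-good for all $s\le s'\le S$. Output a point $Y\in[-1,1]^K$ of least rank.

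By \eqref{eq:base}, $u$ fails to be $s$-good with probability at most $2^{4(s+1)}8^{-2(s+1)}=4^{-(s+1)}$. So $u$ has rank $s$ with probability at most $4^{-s}$. If this rank is $s\le S$, then $Y$ and $u$ are both $s$-good. Some output of stage $s$ is then within $r_s$ of both, and $\|Y-u\|_w\le2r_s$. For $s=S+1$ the same bound holds because the cube has diameter $2\sqrt W$. Therefore
\[
\E\|Y-u\|_w\le\sum_s2r_s4^{-s}\le C\sqrt W\,2^{-S}.
\]
Take the largest $S$ with $C_12^S\le m$. If $m<C_1$, use the constant output $0$. This proves \eqref{eq:mean}.

\paragraph{Step 3: unbiased estimation.} Take the channel of Step~2 with $m=\sqrt{n\ell/30}\le n/2$. Then \eqref{eq:mean} is the first inequality of the theorem. Let $U_y$ be the U-statistic with kernel that of $q_y$, computed from $n$ draws, so that $\E_\mu U_y=q_y(\mu)$.

For a kernel $a$ of $p$ variables, Hoeffding's decomposition \cite[Section 1.6]{Lee} gives the second moment of its U-statistic as $\sum_{r\le p}\binom pr^2\binom nr^{-1}\|a_r\|_{L^2(\mu^{\otimes r})}^2$. Here $a_r(z_1,\dots,z_r)$ is the integral of $a$ against $\bigotimes_{i\le r}(\delta_{z_i}-\mu)\otimes\mu^{\otimes(p-r)}$. The $r$-th derivative of the polynomial is $r!\binom pra_r$. Hence
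\[
\E_\mu U_y^2=\sum_{r\le m}\frac{\|D^rq_y\|_\mu^2}{r!\,n(n-1)\cdots(n-r+1)}\le\sum_{r\le m}\frac{\|D^rq_y\|_\mu^2}{r!\,(n/2)^r}.
\]
Put $x=em\sqrt{2/n}$, so that $x^2\le\ell/2$. By the triangle inequality and Cauchy--Schwarz,
\[
\Big\|\sum_y|U_y|\Big\|_{L^2}\le\sum_{r}\sum_y\frac{\|D^rq_y\|_\mu}{\sqrt{r!\,(n/2)^r}}\le\sum_r\frac{x^r}{\sqrt{r!}}\le\Big(\sum_r2^{-r}\sum_r\frac{(2x^2)^r}{r!}\Big)^{1/2}\le\sqrt{2e^{\ell}}.\qed
\]

\subsection{From individuals to the population}\label{app:apply}
\begin{lemma}\label{lem:average}
Let individuals be indexed by a metric space $\Theta$, and let $\cN\subset\Theta$ be finite. Suppose the data of an individual determine a signed measure $M$ on $\cN$. Suppose that for every $\theta$, $\E_\theta M$ is a probability measure with mean distance at most $\beta$ from $\theta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Two populations with the same data law are within $2\beta$ in $\WW$.
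\end{enumerate}
Suppose also that $\Theta$ has diameter at most $2$ and that $\E_\theta\|M\|^2\le B^2$ for every $\theta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,start=2]
\item For 1-Lipschitz $f$, the law of $f(\theta)$ can be estimated with expected error $2\beta+4B/\sqrt N$.
\item The population can be estimated with expected error $\beta+2|\cN|B/\sqrt N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability measure $\bar R=\E_RM$ depends only on the data law. The hypothesis gives a coupling that shows $\WW(\bar R,R)\le\beta$. This proves (a).

Let $\bar M=\frac1N\sum_iM_i$. For every $H\subset\cN$ we have $\E|\bar M(H)-\bar R(H)|\le B/\sqrt N$. For (b), take an interval of length $2$ that contains the range of $f$. On it, the function $s\mapsto\bar M\{f\le s\}$ has expected $L^1$ distance at most $\beta+2B/\sqrt N$ from the distribution function of $f(\theta)$. Replacing it by a nearest distribution function at most doubles the error. For (c), let $\widehat R$ be a probability measure on $\cN$ nearest to $\bar M$ in $\|\cdot\|$. Then $\WW(\widehat R,\bar R)\le\|\widehat R-\bar R\|\le2\|\bar M-\bar R\|$.
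\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.} Let $a_k(P)=\int\cos(\pi kx)\,dP(x)$. For $P,P'\in\cP$ we have the sine expansion
\[
F_P(s)-F_{P'}(s)=\sum_{k\ge1}\frac2{\pi k}\big(a_k(P)-a_k(P')\big)\sin(\pi ks)\qquad\text{in }L^2[0,1].
\]
Put $K=\lceil L\rceil$, $S=\sum_{k\le K}1/k\le C\log L$ and $\ell=\gamma L/8$. Apply Theorem~\ref{thm:weights} to the first $\lfloor t/2\rfloor$ draws from $P$, with
\[
v_k(x)=\frac{\cos(\pi kx)}{\sqrt{kS}},\qquad w_k=\frac Sk,\qquad k\le K .
\]
Here $\|v\|_2\le1$ and $W=S^2$. Let $\widehat P$ be the empirical distribution of the remaining draws. For $y\in\cY$ define
\[
\widetilde F_y(s)=F_{\widehat P}(s)+\sum_{k\le K}\frac2{\pi k}\big(\sqrt{kS}\,y_k-a_k(\widehat P)\big)\sin(\pi ks).
\]
By Parseval's identity,
\[
\|\widetilde F_y-F_P\|_1\le\|\widetilde F_y-F_P\|_2\le\|y-\E_Pv\|_w+\Big(\sum_{k>K}\frac{(a_k(\widehat P)-a_k(P))^2}{k^2}\Big)^{1/2}.
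\]
The last term has expectation at most $\sqrt{2/(tK)}$.

Let $\cN_n$ be the set of uniform distributions on $n$-element multisets of $\{0,\frac1n,\dots,1\}$. It has at most $4^n$ elements, and rounding quantile functions shows that it is a $2/n$-net of $\cP$. Let $P_y\in\cN_n$ have distribution function nearest to $\widetilde F_y$ in $L^1$. Then $W_1(P_y,P)\le2\|\widetilde F_y-F_P\|_1+2/n$.

Set $M^P=\sum_yU_y\delta_{P_y}$. Define $M^Q$ in the same way from the draws from $Q$, and let $M=M^P\otimes M^Q$. Given $(P,Q)$, the four half samples are independent. So Lemma~\ref{lem:average} applies with
\begin{equation}\label{eq:params}
\beta=C_\gamma\frac{\log L}{\sqrt{tL}}+\frac4n,\qquad B=2e^{\ell}\le2N^{\gamma/8},\qquad|\cN|\le16^n .
\end{equation}
For part~1 take $n=t$ and use (b). When $t\le N^{1-\gamma}$ we have $B/\sqrt N\le2t^{-1/2}N^{-3\gamma/8}\le C_\gamma/\sqrt{tL}$. For part~3 take $\gamma=1/2$ and $n=\lceil\frac1{12}\log N\rceil$, and use (c). Then $|\cN|\le16N^{1/4}$, so $|\cN|B/\sqrt N\le32N^{-3/16}\le C/\log N$.

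For part~2, draw an independent uniform threshold $s\in[0,1]$ for each individual. Let $X_j$ and $X_j'$ be its draws from $P$ and $Q$. Given $(P,Q,s)$, the variables $\mathbf 1\{X_j\le s\}-\mathbf 1\{X_j'\le s\}$ are i.i.d.\ with mean $F_P(s)-F_Q(s)$. Apply Theorem~\ref{thm:weights} to them with $K=1$, $v(z)=z$, $w_1=1$ and the same $\ell$. Since $\E_s|F_P(s)-F_Q(s)|=W_1(P,Q)$, the statistic $\sum_y|y|U_y$ estimates the magnitude with bias at most $C_\gamma/\sqrt{tL}$. Its second moment is at most $2e^\ell$. Averaging over the $N$ individuals gives the claim. \qed

\paragraph{Proof of Proposition~\ref{prop:mle}.} Let $R^\circ$ be the rounded population, so $\WW(R^\circ,R)\le1/t$. An individual's two histograms form a sufficient statistic with at most $16^t$ values. Let $h_{\rm obs}$ be its empirical law, and let $h^\circ$ and $\widehat h$ be its laws under $R^\circ$ and $\widehat R_{\rm mle}$. As in \cite{VKVK}, optimality of the MLE gives $\mathrm{KL}(h_{\rm obs}\|\widehat h)\le\mathrm{KL}(h_{\rm obs}\|h^\circ)$. The right side is at most the $\chi^2$ divergence, whose expectation is at most $16^t/N$. By Pinsker's inequality, $\E\|\widehat h-h^\circ\|\le C4^t/\sqrt N$.

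Apply the identity in the proof of Lemma~\ref{lem:polar} to both blocks of $t$ draws. It gives a signed measure $\rho$ on $\cP\times\cP$ with the same data law as $\widehat R_{\rm mle}-R^\circ$. Its positive and negative parts have a common mass $a\le(2e)^{2t}\|\widehat h-h^\circ\|$. Since $\sqrt N\ge e^{6t}$, we have $\E a\le Ce^{-t}$.

The populations $(R^\circ+\rho_+)/(1+a)$ and $(\widehat R_{\rm mle}+\rho_-)/(1+a)$ have the same data law. By Lemma~\ref{lem:average}(a) and \eqref{eq:params} with $\gamma=1/2$ and $n=L=t$, they are within $C(\log t)/t$. Hence $\WW(\widehat R_{\rm mle},R^\circ)\le(1+a)C(\log t)/t+2a$. Take expectations. \qed

\paragraph{Upper bound in Theorem~\ref{thm:definetti}.} Embed $[0,1]^d$ isometrically in the torus $(\R/2\pi\Z)^d$. Let $n=\lceil t^{1/d}\rceil$. Let $k$ range over the nonzero integer vectors with $\|k\|_\infty\le n$, and put $S=\sum_k1/\|k\|_2$. Use the features $(S\|k\|_2)^{-1/2}\cos\langle k,x\rangle$ and $(S\|k\|_2)^{-1/2}\sin\langle k,x\rangle$, each with weight $S/\|k\|_2$. Then $\|v\|_2=1$ and $W=2S^2$.

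Any 1-Lipschitz function on the cube extends to a 1-Lipschitz $g$ on the torus, and $\sum_k\|k\|_2^2|\widehat g(k)|^2\le1$ by Parseval's identity. Convolving $g$ with a product of Jackson kernels of degree $n$ changes it by at most $C_d/n$ and does not increase any $|\widehat g(k)|$. Cauchy--Schwarz now gives
\[
W_1(P,P')\le C_d/n+\|\E_Pv-\E_{P'}v\|_w .
\]
Apply Theorem~\ref{thm:weights} to all $t$ draws with $\ell=t$. Let $P_y$ minimize $\|\E_{P_y}v-y\|_w$, and let $M=\sum_yU_y\delta_{P_y}$. Then $W_1(P_y,P)\le C_d/n+2\|y-\E_Pv\|_w$. Lemma~\ref{lem:average}(a) gives $\omega_d(t)\le C_d/n+CS/t$. Finally, $S\le C\log t$ for $d=1$, and $S\le C_dn^{d-1}$ for $d\ge2$. \qed

\paragraph{Upper bounds in Theorem~\ref{thm:cat}.} By Lewis's theorem \cite{Le}, $V$ has a basis $g_1,\dots,g_k$ such that $G=(\sum_ag_a^2)^{1/2}$ satisfies $k\sum_xg_a(x)g_b(x)/G(x)=\mathbf 1\{a=b\}$. Letters with $G(x)=0$ never occur and are discarded. Summing over $a=b$ gives $\sum_xG(x)=1$.

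Put $v=(g_1,\dots,g_k)/G$, so that $\|v\|_2=1$. Every probability vector $P\in V$ equals $k\sum_a(\E_Pv_a)g_a$. By Cauchy--Schwarz,
\[
\|P-P'\|_1\le\Big(\sum_x\frac{(P(x)-P'(x))^2}{G(x)}\Big)^{1/2}=\sqrt k\,\|\E_Pv-\E_{P'}v\|_2 .
\]
For $y\in\R^k$ let $P_y$ be a probability vector in $V$ that minimizes $\|\E_{P_y}v-y\|_2$. Then $\|P_y-P\|_1\le2\sqrt k\,\|y-\E_Pv\|_2$.

If $k\le L$, apply Theorem~\ref{thm:weights} with unit weights and $\ell=\gamma L/8$. The measure $M=\sum_yU_y\delta_{P_y}$ has $\beta\le C_\gamma k/\sqrt{tL}$ and $B\le2N^{\gamma/8}$. If $k>L$, let $M$ be the point mass at $P_{\bar v}$, where $\bar v$ is the sample mean of $v$. It has $\beta\le2\sqrt{k/t}$ and $B=1$. In both cases Lemma~\ref{lem:average}(b), together with the trivial bound $2$ on the error, gives the stated rate.

For the last assertion, $R^{(t)}$ determines the matrix $\E_R[PP^{\top}]$, whose range is the span of the support of $R$. So $R_0$ and $R_1$ are supported in the same space $V$. The construction above with $\ell=t$, and Lemma~\ref{lem:average}(a), give $\WW(R_0,R_1)\le Ck/t$. \qed

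\end{document}
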